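# SHARP CONDITIONS FOR THE NONPARAMETRIC ASYMPTOTIC EQUIVALENCE OF SMALL VARIANCE SELF-STABILIZING DIFFUSIONS AND THEIR PROXY MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent paths, observed on a fixed time interval, of a one-dimensional self-stabilizing diffusion with deterministic initial value, drift $V$, odd interaction $\Phi$ and noise amplitude $\varepsilon\to0$. In a parametric setting, Genon-Catalot and Larédo proved that if $n\varepsilon^2\to0$, this experiment is asymptotically equivalent to a proxy in which the marginal law is replaced by a Dirac mass. We find necessary and sufficient conditions when $V$ is unknown in a Hölder class of order $s\ge3$, and $\Phi$ has three bounded derivatives and a positive slope at the origin. Suppose that $V$ is bounded away from zero at the initial point and that $\Phi$ belongs to a known regular family indexed by its slope. Then equivalence holds if and only if $n\varepsilon^{6s+1}\to0$. More precisely, the Le Cam distance has order $\min\{1,(n\varepsilon^{6s+1})^{1/(4s+2)}\}$, up to an additive term $O(\varepsilon^{1/5})$ which is uniform in $n$. The obstruction is a boundary layer of the occupation density. The condition becomes $n\varepsilon^4\to0$ if the shape of $\Phi$ is unknown, and $n\varepsilon^2\to0$ if the initial point may be an equilibrium.

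**Keywords and phrases:** McKean–Vlasov equation, Small noise, Le Cam distance, Nonparametric experiments, Occupation density, Lower bound.

**AMS Classification.** 62B15, 62G20, 62M05, 60J60.

## 1. Introduction

A self-stabilizing diffusion is moved by an external drift and attracted by its own marginal distribution. We study, on a fixed interval $[0,T]$, the scalar equation

$$dX_t=V(X_t)dt-\int\Phi(X_t-y)u_t(dy)\,dt+\varepsilon dW_t,\qquad X_0=0,\tag{1}$$

where $u_t$ is the law of $X_t$ and $\Phi$ is odd. Any other deterministic initial value reduces to $0$ by translation. As $\varepsilon\to0$, $u_t$ concentrates at the solution of $\dot x_t=V(x_t)$, $x_0=0$. Replacing $u_t$ by the Dirac mass at $x_t$ gives an ordinary diffusion, used by Herrmann *et al.* (2008), which we call the proxy:

$$d\xi_t=V(\xi_t)dt-\Phi(\xi_t-x_t)dt+\varepsilon dW_t,\qquad \xi_0=0.\tag{2}$$

Genon-Catalot and Larédo (2021a) estimate parameters of $V$ and $\Phi$ by means of the likelihood of (2). In support of this method, they bound a total variation distance and deduce that $n$ independent paths of (1) and of (2) form asymptotically equivalent experiments when $n\varepsilon^2\to0$.

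We determine how far this condition can be weakened when the whole function $V$ is unknown, with Hölder smoothness $s\ge3$. Under the regularity assumptions of Section 2.2, the answer is the following.

| Initial point | Interaction | Equivalence holds if and only if |
|---|---|---|
| $V(0)\ge v_0>0$ | known family indexed by $\Phi'(0)$ | $n\varepsilon^{6s+1}\to0$ |
| $V(0)\ge v_0>0$ | unknown, with three bounded derivatives | $n\varepsilon^{4}\to0$ |
| $V(0)=0$ allowed | known family indexed by $\Phi'(0)$ | $n\varepsilon^{2}\to0$ |

The first line is our main result. For $s=3$ it reads $n\varepsilon^{19}\to0$, although the laws of the two samples can be asymptotically singular as soon as $n\varepsilon^2\to\infty$.

The exponent has a simple interpretation. The information on $V$ at a point is proportional to the expected time spent there. A path of (1) ends at a distance of order $\varepsilon^2$ from the corresponding path of (2). This changes the occupation density by a relative amount $\varepsilon$ in a layer of width $\varepsilon$ around $x_T$. The data resolve $V$ at the scale $h=(\varepsilon^2/n)^{1/(2s+1)}$, so the layer carries $\varepsilon/h$ parameters. The change becomes visible when $\varepsilon\sqrt{\varepsilon/h}$ has order one.

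For ordinary small variance diffusions, nonparametric equivalence results were obtained by Milstein and Nussbaum (1998), Genon-Catalot *et al.* (2002) and Mariucci (2016); see Dalalyan and Reiß (2006) for the ergodic case. For McKean–Vlasov models, Genon-Catalot and Larédo (2021b) treat a long time horizon and Della Maestra and Hoffmann (2022) treat nonparametric estimation. Local asymptotic normality at fixed noise level is proved by Della Maestra and Hoffmann (2023) and Heidari and Podolskij (2025). We know of no earlier lower bound for the distance between (1) and (2), and of no nonparametric equivalence beyond the range $n\varepsilon^2\to0$.

The closest work in method is Ray and Schmidt-Hieber (2018), which gives matching bounds between density estimation and white noise. Like these authors and Brown and Zhang (1998), we obtain the lower bound by comparing Bayes risks. We take from Nussbaum (1996) the coupling of likelihoods and the passage from local to global equivalence. Hilbert–Schmidt perturbations of white noise are used in a similar way by Reiß (2008).

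Section 2 sets out the framework and Section 3 compares the two occupation densities. In Section 4 both experiments are reduced locally to Gaussian shifts. Section 5 states the main theorem and Section 6 gives the other two lines of the table. Section 7 contains concluding remarks, and the Appendix contains the proofs.

## 2. Framework and preliminary results

**2.1. Recap on the Le Cam distance.** The deficiency of $(P_\theta)$ with respect to $(Q_\theta)$ is the infimum, over Markov kernels $\mathsf K$, of $\sup_\theta\|\mathsf KP_\theta-Q_\theta\|_{TV}$. The distance $\Delta$ is the larger of the two deficiencies. It bounds the difference of Bayes risks for losses with values in $[0,1]$ (see Le Cam and Yang, 2000). We write KL for the Kullback–Leibler divergence and $d_H$ for the Hellinger distance. Set

$$\delta=\frac{\varepsilon}{\sqrt n},\qquad \ell=\log\frac1\delta,\qquad h=\delta^{2/(2s+1)},\qquad \rho=\Big(\frac{\varepsilon^3}{h}\Big)^{1/2}=(n\varepsilon^{6s+1})^{1/(4s+2)}.\tag{3}$$

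Let $\mathbb K=L^2([0,T]\times\mathbb R)$. For a map $S$ with values in $\mathbb K$, $\mathcal W(S)$ is the experiment in which one observes $Sv+\delta\dot B$. Here $v$ is the parameter and $\dot B$ is a standard white noise on $\mathbb K$.

**Lemma 2.1.** *Let $S_1,S_2$ be bounded linear maps from a Hilbert space $\mathbb H$ to $\mathbb K$, with $\|S_iv\|\ge c_0|v|$. Let $U$ be unitary on $\mathbb K$ and $K:\mathbb H\to\mathbb K$ be Hilbert–Schmidt. For any parameter set $\mathcal N\subset\mathbb H$, and with an absolute constant $C$,*

$$\Delta(\mathcal W(S_1),\mathcal W(S_2))\le \frac C{c_0}\|K\|_{HS}+\frac1\delta\sup_{v\in\mathcal N}\|US_1v-S_2v-Kv\|.$$

**2.2. Assumptions.** Fix $s\ge3$, $0<v_0<M$ and $0<\beta_-\le\beta_+$. The Hölder norm $\|\cdot\|_{C^r}$ on $\mathbb R$ is the sum of the uniform norms of the derivatives of order at most $\lceil r\rceil-1$ and of the Hölder constant, of exponent $r+1-\lceil r\rceil$, of the last one.

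- **[H1]** $V$ belongs to $\mathcal V=\{V:\ v_0\le V(0)\le M,\ \|V'\|_{C^{s-1}}\le M\}$.
- **[H2]** $\Phi$ belongs to a known family $\Phi_\beta(x)=\beta x+\Psi_\beta(x)$, $\beta\in[\beta_-,\beta_+]$, of odd increasing $C^3$ functions. Moreover $\Psi_\beta'(0)=0$ and, for $j=1,2,3$,
$$\|\Psi_\beta^{(j)}\|_\infty\le M,\qquad\|\Psi_\beta^{(j)}-\Psi_{\beta'}^{(j)}\|_\infty\le M|\beta-\beta'|.$$

The coefficients are Lipschitz, so (1) and (2) have unique strong solutions (see Sznitman, 1991). The unknown parameter is $\theta=(V,\beta)\in\Theta=\mathcal V\times[\beta_-,\beta_+]$. Let $P_\theta$ and $Q_\theta$ be the laws of $X$ and $\xi$ on $C([0,T])$, and

$$\mathcal E_n^P=(P_\theta^{\otimes n})_{\theta\in\Theta},\qquad\mathcal E_n^Q=(Q_\theta^{\otimes n})_{\theta\in\Theta}.$$

The symbol $\star$ stands for either $P$ or $Q$. We put $X^P=X$ and $X^Q=\xi$, both driven by $W$, and denote their drifts by $b^\star(t,x)$.

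Assumptions [H1]–[H2] are in force through Section 5. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $T,s,M,v_0,\beta_\pm$. In the auxiliary statements, $\varepsilon$ is smaller than a constant of this kind.

**2.3. An example.** Linear interactions $\Phi_\beta(x)=\beta x$ satisfy [H2]. If $V$ is also affine, (1) and (2) coincide. The lower bound will therefore be built around the strictly convex drift

$$V_*(x)=v_0+\omega\big(\sqrt{1+x^2}-1-2x\big),\tag{4}$$

where $\omega>0$ is chosen so that $\|V_*'\|_{C^{s-1}}\le M/2$. As $V_*'\le-\omega$, it satisfies the dissipativity assumption of Genon-Catalot and Larédo (2021a). We set $\theta_*=(V_*,\beta_-)$.

## 3. Occupation densities on a fixed time interval

Let $m_t=\mathbb EX_t$, $D=b^P-b^Q$ and $W^*=1+\sup_{t\le T}|W_t|$. The first lemma is a version, for Lipschitz coefficients, of estimates in Genon-Catalot and Larédo (2021a). It remains true for $v_0=0$.

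**Lemma 3.1.** *For all $t\le T$ and $x\in\mathbb R$,*

$$|X_t^\star-x_t|\le C\varepsilon W^*,\qquad |m_t-x_t|+|D(t,x)|+|X_t-\xi_t|\le C\varepsilon^2,\qquad|\partial_xD(t,x)|\le C\varepsilon.$$

Girsanov's formula and Pinsker's inequality then give their bound

$$\Delta(\mathcal E_n^P,\mathcal E_n^Q)\le C\varepsilon\sqrt n.\tag{5}$$

To go further we need pointwise estimates. Since $V(x_t)=V(0)\exp\int_0^tV'(x_u)du$, we have $c\le V\le C$ on $I=[0,x_T]$. Let $d(x)$ be the distance from $x$ to $I$, and let $z=z(t,x)=(x-x_t)/\varepsilon$. Denote by $p_t^\star$ the density of $X_t^\star$, and set

$$\mu_t^\star(x)=\int_0^tp_u^\star(x)du,\qquad\mu^\star=\mu_T^\star,\qquad\|g\|_\star^2=\int_0^T\!\!\int g(t,x)^2p_t^\star(x)\,dx\,dt.$$

For a function of $x$ alone, $\|f\|_\star^2=\int f^2\mu^\star$.

**Proposition 3.1.** *There are a function $\Gamma_t(x)=C\varepsilon^{-1}t^{-1/2}e^{-cz^2/t}$ and a constant $C_0$ such that*

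$$c\,\varepsilon^{-1}t^{-1/2}e^{-Cz^2/t}\le p_t^\star(x)\le\Gamma_t(x),\tag{6}$$

$$|p^P-p^Q|\le\varepsilon\Gamma,\qquad\big|\sqrt{p^P}-\sqrt{p^Q}\big|\le\varepsilon\sqrt\Gamma,\tag{7}$$

$$c\,\mathbf 1_I(x)\le\mu^\star(x)\le\int_0^T(1+|z|)\Gamma_t(x)dt\le C_0e^{-cd(x)^2/\varepsilon^2},\tag{8}$$

$$|\log(\mu^P/\mu^Q)|\le2\varepsilon L,\qquad\text{where }L(x)=\log(C_0/\mu^Q(x)).\tag{9}$$

The next result describes the boundary layer.

**Theorem 3.1.** *For $x\in I$ and $t\le T$, the following hold.*

*(i)* $\ |\mu_t^\star(x)-\mathbf 1_{x\le x_t}/V(x)|\le C\varepsilon+Ce^{-|x-x_t|/\varepsilon}$.

*(ii)* $\ |\mu^P(x)-\mu^Q(x)|\le C\varepsilon^2+C\varepsilon e^{-|x-x_T|/\varepsilon}$.

*(iii) If $\theta=\theta_*$, then $\mathbb P(X_T>y)-\mathbb P(\xi_T>y)\ge c\varepsilon$ for $|y-x_T|\le\varepsilon$, and $\mu^P\ge(1+c\varepsilon)\mu^Q$ on $[x_T-\varepsilon,x_T]$.*

**Corollary 3.1.** *For $f\in L^2(\mu^\star)$ and $\gamma\in\mathbb R$,*

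$$\sup_{t\le T}\Big|\int_0^t\big(\mathbb Ef(X_u^\star)-f(x_u)\big)du\Big|\le C\sqrt\varepsilon\,\|f\|_\star,\tag{10}$$

$$\|f(x)-\gamma(x-x_t)\|_\star\asymp\|f\|_\star+\varepsilon|\gamma|.\tag{11}$$

**Remark 3.1.** Count the paths that end above $x_T$. By (iii) and Chebyshev's inequality, $\|P_{\theta_*}^{\otimes n}-Q_{\theta_*}^{\otimes n}\|_{TV}\to1$ when $n\varepsilon^2\to\infty$. Any equivalence in that range must therefore transform the data.

## 4. Local Gaussian experiments

Fix $\theta_0=(V_0,\beta_0)\in\Theta$. The notations of Section 3 now refer to $\theta_0$, and a tilde marks the objects attached to $\theta=(V_0+f,\beta_0+\gamma)$. Put

$$v=(f,\gamma),\qquad|v|_\star^2=\|f\|_\star^2+\varepsilon^2\gamma^2,\qquad\lambda(f)=\sup_x\frac{|f'(x)|}{(1+d(x)/\varepsilon)^2}.$$

Let $g^\star=\tilde b^\star-b^\star$ and $\eta=\tilde X^\star-X^\star$.

The drift increment $g^\star$ is not linear in $v$. To linearize it, define $a^Q$ and $\zeta$, both starting from $0$, by

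$$\begin{aligned}\dot a_t^Q&=V_0'(x_t)a_t^Q+f(x_t),\\ \dot\zeta_t&=V_0'(X_t)\zeta_t-\beta_0(\zeta_t-\mathbb E\zeta_t)+f(X_t)-\gamma(X_t-m_t).\end{aligned}\tag{12}$$

Set $a_t^P=\mathbb E\zeta_t$ and

$$G^Qv=f(x)-\gamma(x-x_t)+\beta_0a_t^Q,\qquad G^Pv=f(x)-\gamma(x-m_t)+\beta_0a_t^P.\tag{13}$$

These maps are linear, and defined whenever $|v|_\star<\infty$. Finally, let $S^\star v=(G^\star v)\sqrt{p^\star}\in\mathbb K$.

**Lemma 4.1.** *(i) For $\theta\in\Theta$, $\|g^\star\|_\star\asymp|v|_\star$ and $(\mathbb E\eta_t^2)^{1/2}+|\tilde x_t-x_t|\le C|v|_\star$.*

*(ii) For every $v$ of finite norm, $\|G^\star v\|_\star\asymp|v|_\star$ and*

$$|a_t^Q|\le C\int_I|f|,\qquad|a_t^P-a_t^Q|\le C\sqrt\varepsilon\,|v|_P.\tag{14}$$

**Proposition 4.1.** *Let $\mathcal N\subset\Theta$ be a set on which $|v|_\star\le R\le\varepsilon$ and $\lambda(f)\le\lambda$. With parameter set $\mathcal N$, and for all $n$,*

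$$\Delta(\mathcal E_n^\star,\mathcal W(S^\star))\le C\big\{\ell^3(\lambda+R/\varepsilon)+\varepsilon^2\big\}(1+R/\delta).$$

The rate $\rho$ appears when the two Gaussian experiments are compared.

**Proposition 4.2.** *Assume $\rho\le1$. With parameter set $\Theta$,*

$$\Delta(\mathcal W(S^P),\mathcal W(S^Q))\le C(\rho+\sqrt\varepsilon).$$

*Moreover, for $\theta\in\Theta$,*

$$|v|_P+\delta^2\asymp|v|_Q+\delta^2.\tag{15}$$

## 5. The sharp asymptotic equivalence condition

The center $\theta_0$ is provided by a preliminary estimator. Let

$$\mathcal N(\theta_0)=\{\theta\in\Theta:\ |v|_P+|v|_Q\le\ell^2h^s\}.$$

**Lemma 5.1.** *Assume $n\ge\varepsilon^{-3/2}$, $\rho\le1$ and $n/3\le n'\le n$. In each experiment $\mathcal E_{n'}^\star$ there is an estimator $\hat\theta$, with values in a finite subset of $\Theta$, such that $\theta\in\mathcal N(\hat\theta)$ with probability at least $1-C\varepsilon$, for all $\theta\in\Theta$.*

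We can now state the main result.

**Theorem 5.1.** *Assume [H1]–[H2]. For all $n\ge1$ and $\varepsilon\le1$, with $\rho=(n\varepsilon^{6s+1})^{1/(4s+2)}$,*

$$c\min(1,\rho)-C\varepsilon^{1/5}\ \le\ \Delta(\mathcal E_n^P,\mathcal E_n^Q)\ \le\ C\min(1,\rho)+C\varepsilon^{1/5}.\tag{16}$$

*In particular, as $\varepsilon\to0$ with $n=n(\varepsilon)$, the two experiments are asymptotically equivalent if and only if $n\varepsilon^{6s+1}\to0$.*

**Remark 5.1.** The lower bound uses a single value of $\beta$, and dissipative drifts that coincide with (4) outside $[x_T-\varepsilon,x_T]$. It therefore holds even when the interaction is linear and known.

## 6. Two larger parameter sets

Theorem 5.1 needs both the parametric form of $\Phi$ and the condition $v_0>0$. Let $\mathcal F$ be the set of all odd increasing $C^3$ functions $\Phi(x)=\beta x+\Psi(x)$ with $\beta\in[\beta_-,\beta_+]$, $\Psi'(0)=0$ and $\|\Psi^{(j)}\|_\infty\le M$ for $j=1,2,3$.

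**Theorem 6.1.** *Let $\varepsilon\to0$ with $n=n(\varepsilon)$.*

*(i) If the parameter is $(V,\Phi)\in\mathcal V\times\mathcal F$, then $\Delta(\mathcal E_n^P,\mathcal E_n^Q)\to0$ if and only if $n\varepsilon^4\to0$.*

*(ii) Under [H1] with $v_0=0$ and [H2], $\Delta(\mathcal E_n^P,\mathcal E_n^Q)\to0$ if and only if $n\varepsilon^2\to0$.*

**Remark 6.1.** Necessity in (ii) is proved within a smooth one-parameter family of dissipative drifts. Hence the condition $n\varepsilon^2\to0$ cannot be weakened under the assumptions of Proposition 6.1 of Genon-Catalot and Larédo (2021a). This family does not satisfy the identifiability assumption that they use elsewhere for estimation.

## 7. Concluding remarks

Away from equilibria, and for a parametric interaction, the proxy carries the same information as the nonlinear model for samples far larger than $\varepsilon^{-2}$. Risk bounds for bounded losses can be transferred between (1) and (2) as long as $n=o(\varepsilon^{-6s-1})$. In this range, a procedure designed for (2) must be applied to transformed data. The theorem does not justify inserting the original paths in the proxy likelihood.

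We have not optimized the exponent $1/5$, and (16) identifies the order of $\Delta$ only when $\rho$ exceeds a large multiple of $\varepsilon^{1/5}$. The cases of smoothness $s<3$, of coefficients with polynomial growth and of higher dimension are not treated here.

## 8. Appendix

### 8.1. Results used from the literature

**(R1)** Let $dZ_t=B(t,Z_t)dt+dW_t$, $Z_0=0$, where $|B(t,0)|\le C_1$ and $B(t,\cdot)$ is $C_1$-Lipschitz. For $0<t\le T$, $Z_t$ has a continuous density lying between $ct^{-1/2}e^{-Cz^2/t}$ and $Ct^{-1/2}e^{-cz^2/t}$, with constants depending on $C_1$ and $T$. See Delarue and Menozzi (2010), or Theorem 1.2 of Menozzi *et al.* (2021). Their bounds are centered at the flow of $B$, which is $O(t)$ here.

**(R2)** By the Gaussian isoperimetric inequality (Borell, 1975), a functional of $(W_t)_{t\le T}$ that is $\Lambda$-Lipschitz for the uniform norm has the law of a $\Lambda\sqrt T$-Lipschitz function of a standard normal variable. The expected squared Wasserstein distance $\mathsf W_2^2$ between the standard normal law and the empirical law of an $n$-sample is at most $C\log\log(n+2)/n$ (Bobkov and Ledoux, 2019; Berthet and Fort, 2020). The same bound, multiplied by $\Lambda^2T$, thus holds for the law of the functional.

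**(R3)** Let $\mathcal P$ be a finite set of probability measures with $\log\operatorname{card}\mathcal P\le nr^2$. There is a $\mathcal P$-valued estimator with the following property. For an $n$-sample from any law within Hellinger distance $r$ of $\mathcal P$, its Hellinger error exceeds $Cr$ with probability at most $Ce^{-nr^2}$, where $C$ is absolute (Birgé, 2006).

**(R4)** A ball of $C^s$ on a compact interval has a uniform $r$-net of log-cardinality at most $Cr^{-1/s}$ (Kolmogorov and Tikhomirov, 1961).

### 8.2. Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** A unitary map preserves white noise, so we may take $U=\mathrm{Id}$. Let $S_1^+$ be a left inverse of $S_1$ of norm at most $1/c_0$, and let $A=KS_1^+$. We may assume $\|A\|_{HS}\le1/2$.

Apply $\mathrm{Id}-A$ to the observation. The result is Gaussian, with mean $S_1v-Kv$ and covariance $\delta^2(\mathrm{Id}-A)(\mathrm{Id}-A)^*$. The eigenvalues $\sigma_j$ of $(\mathrm{Id}-A)(\mathrm{Id}-A)^*$ lie in $[1/4,9/4]$, and $\sum(\sigma_j-1)^2\le C\|A\|_{HS}^2$. The divergence from the law in $\mathcal W(S_2)$ equals

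$$\tfrac12\sum_j(\sigma_j-1-\log\sigma_j)+\frac{\|S_1v-Kv-S_2v\|^2}{2\delta^2}.$$

Pinsker's inequality bounds one deficiency. The other follows by exchanging $S_1$ and $S_2$. □

**Proof of Lemma 3.1.** Since $\Phi(0)=0$,

$$|X_t^\star-x_t|\le C\int_0^t\big(|X_u^\star-x_u|+\mathbb E|X_u^\star-x_u|\big)du+\varepsilon W^*.$$

Gronwall's lemma, applied in mean and then pathwise, gives the first bound. As $\Phi$ is odd, $\dot m_t=\mathbb EV(X_t)$. Taylor's formula yields

$$\frac d{dt}(m_t-x_t)=V'(x_t)(m_t-x_t)+\tfrac12V''(x_t)\mathbb E(X_t-x_t)^2+O(\varepsilon^3),\tag{17}$$

$$D(t,x)=\Phi'(x-x_t)(m_t-x_t)-\tfrac12\Phi''(x-x_t)\mathbb E(X_t-x_t)^2+O(\varepsilon^3).\tag{18}$$

Hence $m_t-x_t$ and $D$ are $O(\varepsilon^2)$. Also $|\partial_xD|\le\|\Phi''\|_\infty\mathbb E|X_t-x_t|$. Finally, $X-\xi$ solves a linear differential equation with a bounded random coefficient and forcing term $D(t,X_t)$. Therefore

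$$X_t-\xi_t=\int_0^tJ_{u,t}D(u,X_u)du,\qquad c\le J_{u,t}\le C,\tag{19}$$

which gives the remaining bound. □

**Proof of Proposition 3.1.** For $|\alpha|\le1/\varepsilon$, let $p_t^{(\alpha)}$ be the marginal density of the diffusion with drift $b^Q+\alpha D$. Thus $p^{(0)}=p^Q$ and $p^{(1)}=p^P$. In the variable $z$, this diffusion satisfies the assumptions of (R1) uniformly, by Lemma 3.1. So the bounds (6) hold for every $p^{(\alpha)}$.

Let $\mathcal M_t=\varepsilon^{-1}\int_0^tD(u,\xi_u)dW_u$ and $\mathcal L_\alpha=\exp(\alpha\mathcal M_t-\alpha^2\langle\mathcal M\rangle_t/2)$. Then $p_t^{(\alpha)}(x)=p_t^Q(x)\,\mathbb E(\mathcal L_\alpha\mid\xi_t=x)$. Since $\langle\mathcal M\rangle_t\le C\varepsilon^2$,

$$\mathcal L_1\le e^{C\varepsilon}\mathcal L_0^{1-\varepsilon}\mathcal L_{1/\varepsilon}^{\varepsilon},\qquad\mathcal L_0\le e^{C\varepsilon}\mathcal L_1^{1-\varepsilon}\mathcal L_{1-1/\varepsilon}^{\varepsilon}.$$

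Apply the conditional Hölder inequality and enlarge $\Gamma$ by the factor $e^C$. We get

$$p^P\le(p^Q)^{1-\varepsilon}\Gamma^\varepsilon,\qquad p^Q\le(p^P)^{1-\varepsilon}\Gamma^\varepsilon.\tag{20}$$

The arithmetic-geometric inequality, applied to (20) and to its square root, gives (7).

Let $x_\tau$ be the point of $I$ nearest to $x$. Then $|x-x_t|\ge\max(d(x),c|t-\tau|)$. The factor $1+|z|$ is absorbed by lowering the constant in the exponent of $\Gamma$. The upper bound in (8) now follows from the formula for the Green function of Brownian motion with drift:

$$\int_0^\infty\frac1{\varepsilon\sqrt t}\,e^{-c(t-\tau)^2/(\varepsilon^2t)}dt=\sqrt{\pi/c},\qquad\tau\ge0.$$

For the lower bound at $x=x_\tau$, integrate (6) over $[\tau-\varepsilon\sqrt\tau/2,\tau]$ if $\tau\ge\varepsilon^2$, and over $[\varepsilon^2,2\varepsilon^2]$ otherwise.

Finally, integrate (20) in $t$ using Hölder's inequality. This gives $\mu^P\le(\mu^Q)^{1-\varepsilon}C_0^\varepsilon$ and the symmetric inequality. Hence $(1-\varepsilon)L\le\log(C_0/\mu^P)\le L/(1-\varepsilon)$, which implies (9). □

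**Proof of Theorem 3.1.** Let $\bar F_t^\star(x)=\mathbb P(X_t^\star>x)$. Apply Itô's formula to the primitive of a test function supported in $(0,\infty)$. In the sense of distributions on $(0,\infty)$,

$$V\mu_t^\star-\frac{\varepsilon^2}2(\mu_t^\star)'=\bar F_t^\star+r_t^\star,\qquad r_t^\star(x)=\int_0^t\big(V(x)-b^\star(u,x)\big)p_u^\star(x)du.$$

We have $|V-b^Q|\le C\varepsilon|z|$ and $|D|\le C\varepsilon^2$. By (7) and (8),

$$|r_t^\star|\le C\varepsilon,\qquad|r_t^P-r_t^Q|\le C\varepsilon^2.$$

Choose a constant $c_1>0$ such that $V\ge c$ on $[0,x_T+c_1]$. The function $\mu_t^\star$ is continuous and bounded. Solving the equation backwards from $x_T+c_1$ gives, for $x\in I$,

$$\mu_t^\star(x)=\int_x^{x_T+c_1}\frac{\bar F_t^\star(y)+r_t^\star(y)}{V(y)}\,\pi_x(y)dy+O(e^{-c/\varepsilon^2}),\tag{21}$$

where $\pi_x(y)=2\varepsilon^{-2}V(y)\exp(-2\varepsilon^{-2}\int_x^yV)$. This kernel has mass $1-O(e^{-c/\varepsilon^2})$ and is bounded by $C\varepsilon^{-2}e^{-c(y-x)/\varepsilon^2}$. In particular,

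$$\int(y-x)\pi_x(y)dy\le C\varepsilon^2,\qquad\int e^{(y-x)/\varepsilon}\pi_x(y)dy\le C.$$

(i) By (6), $|\bar F_t^\star(y)-\mathbf 1_{y\le x_t}|\le Ce^{-|y-x_t|/\varepsilon}$. Consequently, for $y\ge x$,

$$|\bar F_t^\star(y)-\mathbf 1_{x\le x_t}|\le Ce^{(y-x)/\varepsilon}e^{-|x-x_t|/\varepsilon}.$$

Insert this in (21) and use that $1/V$ is Lipschitz on $[0,x_T+c_1]$.

(ii) Integrate (7) over the half-line with endpoint $y$ that points away from $x_T$. This gives $|\bar F_T^P(y)-\bar F_T^Q(y)|\le C\varepsilon e^{-|y-x_T|/\varepsilon}$. Then subtract the two identities (21).

(iii) Here $V''\ge c$ on $I$, and $\mathbb E(X_t-x_t)^2\ge c\varepsilon^2t$ by (6). So (17) gives $m_t-x_t\ge c\varepsilon^2t^2-C\varepsilon^3$. As $\Phi'(0)=\beta_->0$ and $\Phi''(0)=0$, (18) yields

$$D(t,X_t)\ge c\varepsilon^2t^2-C\varepsilon^3W^*.$$

By (19), $X_T\ge\xi_T+c\varepsilon^2$ outside an event of probability $Ce^{-c/\varepsilon^2}$. For $|y-x_T|\le\varepsilon$, the lower bound in (6) then gives

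$$\bar F_T^P(y)-\bar F_T^Q(y)\ge\mathbb P(y-c\varepsilon^2<\xi_T\le y)-Ce^{-c/\varepsilon^2}\ge c\varepsilon.$$

If $x\in[x_T-\varepsilon,x_T]$, the kernel $\pi_x$ puts mass $1-O(e^{-c/\varepsilon})$ on these values of $y$. Thus $\mu^P(x)-\mu^Q(x)\ge c\varepsilon-C\varepsilon^2$ by (21). We conclude because $\mu^Q\le C_0$. □

**Proof of Corollary 3.1.** The integral in (10) equals $\int f\phi_t$, with $\phi_t=\mu_t^\star-\mathbf 1_{[0,x_t]}/V$. Theorem 3.1(i) and (8) give $\int_I\phi_t^2/\mu^\star\le C\varepsilon$. Outside $I$ we have $0\le\phi_t\le\mu^\star$, so $\int_{I^c}\phi_t^2/\mu^\star\le\int_{I^c}\mu^\star\le C\varepsilon$. The Cauchy–Schwarz inequality gives (10).

For (11), let $x=x_\tau$ with $\tau\in[T/3,2T/3]$. For $|t-\tau|\le\varepsilon$ we have $p_t^\star(x)\ge c/\varepsilon$ and $\dot x_t\ge c$. Whatever the value of $f(x)$,

$$\int_0^T\big(f(x)-\gamma(x-x_t)\big)^2p_t^\star(x)dt\ge c\gamma^2\varepsilon^2.$$

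Integrating in $x$, the left side of (11) is at least $c\varepsilon|\gamma|$. The rest follows from $\|x-x_t\|_\star\le C\varepsilon$ and the triangle inequality. □

### 8.3. Proofs of Section 4

**Proof of Lemma 4.1.** (i) Let $k(t,x)=f(x)-\gamma(x-x_t)$, so that $\|k\|_\star\asymp|v|_\star$ by (11). Put $y_t^P=\mathbb E|\tilde X_t-X_t|$ and $y_t^Q=|\tilde x_t-x_t|$. As $\tilde b^\star$ and $V_0+f$ are Lipschitz,

$$|\eta_t|\le C\int_0^t|g^\star(u,X_u^\star)|du,\tag{22}$$

$$y_t^Q\le\Big|\int_0^tf(x_u)du\Big|+C\int_0^ty_u^Qdu.\tag{23}$$

By [H2], $|\Psi_\beta(x)-\Psi_{\beta_0}(x)|\le C|\gamma||x|^3$. With Lemma 3.1, this gives

$$|g^\star-k|(t,x)\le Cy_t^\star+C|\gamma|(\varepsilon^2+|x-x_t|^3).\tag{24}$$

The last term has norm at most $C\varepsilon|v|_\star$.

Gronwall's lemma and (23) give $y_t^Q\le C\int_I|f|\le C|v|_\star$. Applied to (22) and (24), it gives $y_t^P\le C|v|_P$. Then (24) yields $\|g^\star\|_\star\le C|v|_\star$, and (22) bounds $\mathbb E\eta_t^2$.

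For the converse, it is enough to prove

$$\sup_ty_t^\star\le C\|g^\star\|_\star+C\sqrt\varepsilon\,|v|_\star.$$

Indeed, (24) then gives $|v|_\star\le C\|g^\star\|_\star+C\sqrt\varepsilon|v|_\star$, and the last term is absorbed. For $\star=P$, the claim follows from (22). For $\star=Q$, use (10), (24) and $\mathbb E\xi_u-x_u=O(\varepsilon^2)$ to get

$$\Big|\int_0^tf(x_u)du\Big|\le C\|g^Q\|_Q+C\sqrt\varepsilon\,|v|_Q+C\int_0^ty_u^Qdu.$$

The claim follows from (23) and Gronwall's lemma.

(ii) Equation (12) reads $\dot\zeta_t=(V_0'(X_t)-\beta_0)\zeta_t+G^Pv(t,X_t)$. So (22) for $\star=P$, (23) and (24) hold with $(g^\star,\eta,y^P,y^Q)$ replaced by $(G^\star v,\zeta,\mathbb E|\zeta|,|a^Q|)$. The proof of (i) therefore gives $\|G^\star v\|_\star\asymp|v|_\star$, the bound on $a^Q$, and $\mathbb E\zeta_t^2\le C|v|_P^2$. Taking expectations in (12),

$$\dot a_t^P=V_0'(x_t)a_t^P+\mathbb Ef(X_t)+O(\varepsilon|v|_P).$$

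Subtract the equation for $a^Q$, integrate, and apply (10) and Gronwall's lemma. □

**Proof of Proposition 4.1.**

*Step 1: linearization.* We show that $\|g^\star-G^\star v\|_\star\le CR'$, where $R'=(\lambda+R/\varepsilon+\varepsilon^2)R$. Note that $|\gamma|\le R/\varepsilon$ and that, by [H2],

$$|\Psi_\beta(\tilde y)-\Psi_{\beta_0}(y)|\le C\big(|\gamma||y|^3+y^2|\tilde y-y|+|\tilde y-y|^2\big).\tag{25}$$

For $\star=P$ we have the identity

$$g^P(t,x)=f(x)-\gamma(x-m_t)+\beta\,\mathbb E\eta_t-\mathbb E\big[\Psi_\beta(x-\tilde X_t)-\Psi_{\beta_0}(x-X_t)\big].\tag{26}$$

By (25) and Lemma 4.1, the last term has norm at most $C(\varepsilon^2R+R^2)$. Next, $\eta$ solves the second equation in (12) with the additional forcing term

$$f'(X_t)\eta_t+O(\eta_t^2)-\gamma(\eta_t-\mathbb E\eta_t)-\mathbb E'\big[\Psi_\beta(\tilde X_t-\tilde X_t')-\Psi_{\beta_0}(X_t-X_t')\big].$$

Here $\mathbb E'$ integrates an independent copy $(X',\tilde X')$ of $(X,\tilde X)$. Since $\mathbb Ef'(X_t)^2\le C\lambda^2$, this term has $L^1$ norm at most $CR'$. Gronwall's lemma gives $\mathbb E|\eta_t-\zeta_t|\le CR'$. Hence $|\beta\,\mathbb E\eta_t-\beta_0a_t^P|\le CR'$, which proves the claim.

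For $\star=Q$, (26) holds with $x_t$ in place of $X_t$ and $m_t$, $\tilde x_t$ in place of $\tilde X_t$, and $\tilde x_t-x_t$ in place of $\mathbb E\eta_t$. This difference solves the first equation in (12) with the additional term $f'(x_t)(\tilde x_t-x_t)+O(R^2)=O(R')$. The claim follows as before.

Thus $\mathcal W(S^\star)$ is within distance $CR'/\delta$ of $\mathcal W(g^\star\sqrt{p^\star})$. We compare the latter with $\mathcal E_n^\star$, and drop the index $\star$.

*Step 2: coupling of the likelihoods.* Under a probability $\mathbb P$, let $X^1,\dots,X^n$ be independent paths with parameter $\theta_0$, driven by $W^1,\dots,W^n$. Let $i_t(j)$ be the index of the $j$-th smallest of the $X_t^i$, ties being broken by index. By Lévy's theorem, the processes

$$B_t^j=\sum_i\int_0^t\mathbf 1_{i_u(j)=i}\,dW_u^i,\qquad j\le n,$$

are independent Brownian motions. Complete the functions $e_j=\sqrt n\,\mathbf 1_{((j-1)/n,j/n]}$ into an orthonormal basis of $L^2(0,1)$, and add independent Brownian motions $B^j$, $j>n$. Then $B=\sum_je_jB^j$ is a cylindrical Brownian motion.

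Let $q_t^n$ be the empirical quantile function of the $X_t^i$, and $q_t$ the quantile function of $p_t$. Let $\mathcal L_\theta$ and $\mathcal L_\theta'$ be the stochastic exponentials, at time $T$, of

$$\frac1\delta\int\langle g(t,q_t^n),dB_t\rangle=\frac1\varepsilon\sum_i\int g(t,X_t^i)dW_t^i\qquad\text{and}\qquad\frac1\delta\int\langle g(t,q_t),dB_t\rangle.$$

The paths are sufficient for $(\mathcal L_\theta\mathbb P)_\theta$, which is therefore equivalent to $\mathcal E_n$. Likewise, $B$ is sufficient for $(\mathcal L'_\theta\mathbb P)_\theta$. By the change of variable $x=q_t(u)$, this second experiment is equivalent to $\mathcal W(g\sqrt p)$. Girsanov's theorem gives

$$\mathrm{KL}(\mathcal L_\theta\mathbb P,\mathcal L'_\theta\mathbb P)=\frac1{2\delta^2}\,\mathbb E_\theta\int_0^T\!\!\int_0^1\big[g(t,q_t^n(u))-g(t,q_t(u))\big]^2du\,dt,\tag{27}$$

where under $\mathbb E_\theta$ the $X^i$ are independent copies of $\tilde X$.

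*Step 3: bound for (27).* The variable $\tilde X_t$ is a $C\varepsilon$-Lipschitz functional of $W$. By (R2) and the bound on $\mathbb E\eta_t^2$,

$$\mathbb E_\theta\int_0^1(q_t^n-q_t)^2du\le C(\delta^2\ell+R^2).$$

By [H2] and Lemma 4.1, $|\partial_xg|\le|f'|+CR/\varepsilon$. So $g(t,\cdot)$ is $C(\ell^2\lambda+R/\varepsilon)$-Lipschitz on the interval $|x-x_t|\le\varepsilon\ell$, and $C$-Lipschitz on $\mathbb R$.

When $u$ is uniform, $q_t^n(u)$ and $q_t(u)$ have the laws of $\tilde X_t$ and $X_t$. Since $|\tilde x_t-x_t|\le C\varepsilon$, both have Gaussian tails at scale $\varepsilon$ around $x_t$. By the Cauchy–Schwarz inequality, the event that one of them leaves the interval contributes at most $C\delta^{-2}\varepsilon^2e^{-c\ell^2}\le C\varepsilon^4$ to (27). Hence

$$\mathrm{KL}(\mathcal L_\theta\mathbb P,\mathcal L'_\theta\mathbb P)\le C(\ell^2\lambda+R/\varepsilon)^2(\ell+R^2/\delta^2)+C\varepsilon^4.$$

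Pinsker's inequality and Step 1 complete the proof. □

**Proof of Proposition 4.2.** As $\rho\le1$, we have $\ell\asymp\log(1/\varepsilon)$.

*Step 1: truncation.* Let $\mathcal A=\{L\le\ell^2\}$, which contains $I$. By (9), $\mu^P\asymp\mu^Q$ on $\mathcal A$, and $\mu^\star\le C_0e^{-\ell^2/2}$ outside $\mathcal A$. Take the geometric mean of the last bound and (8). Since $|f(x)|\le C(1+|x|)$ for $\theta\in\Theta$,

$$\|f\mathbf 1_{\mathcal A^c}\|_\star\le Ce^{-\ell^2/8}\le C\delta^2.$$

This proves (15). It also allows us to replace $f$ by $f\mathbf 1_{\mathcal A}$ in both experiments, at a cost $C\delta$.

We now work in $\mathbb H=L^2(\mathcal A,\mu^Q)\times\mathbb R$, with norm $|v|=|v|_Q\asymp|v|_P$. By Lemma 4.1, $S^P$ and $S^Q$ are bounded above and below on $\mathbb H$.

*Step 2: a rotation at each point $x$.* Consider the unit vectors $\nu_x^\star(t)=(p_t^\star(x)/\mu^\star(x))^{1/2}$ of $L^2[0,T]$. Let $U_x$ be the rotation of their plane that sends $\nu_x^P$ to $\nu_x^Q$, extended by the identity on the orthogonal complement. The family $(U_x)$ defines a unitary operator $U$ on $\mathbb K$. We have

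$$\chi(x):=\|U_x-\mathrm{Id}\|=\|\nu_x^P-\nu_x^Q\|\le\frac{2}{\sqrt{\mu^P(x)}}\Big\|\sqrt{p_\cdot^P(x)}-\sqrt{p_\cdot^Q(x)}\Big\|_{L^2[0,T]}.$$

By (7), and since $\chi\le2$, it follows that $\int\chi^4\mu^P\le C\varepsilon^2$.

Write $G^Qv=f+Hv$ and $G^Pv=f+Hv+H'v$. By (13), (14) and Lemma 3.1,

$$|Hv(t,x)|\le C(1+|z|)|v|,\qquad|H'v(t,x)|\le C\sqrt\varepsilon\,|v|.$$

Then $US^Pv-S^Qv=\Lambda f+K_0v$, where

$$\Lambda f=f\,\big(\sqrt{\mu^P}-\sqrt{\mu^Q}\big)\,\nu^Q,$$

$$K_0v=U\big(H'v\sqrt{p^P}\big)+(U-\mathrm{Id})\big(Hv\sqrt{p^P}\big)+Hv\,\big(\sqrt{p^P}-\sqrt{p^Q}\big).$$

For an orthonormal basis $(v_j)$ of $\mathbb H$, the pointwise bounds give $\sum_j|Hv_j|^2\le C(1+|z|)^2$ and $\sum_j|H'v_j|^2\le C\varepsilon$. Therefore, using the Cauchy–Schwarz inequality for the middle term,

$$\|K_0\|_{HS}^2\le C\varepsilon+C\iint\chi^2(1+|z|)^2p^P+C\varepsilon^2\iint(1+|z|)^2\Gamma\le C\varepsilon.$$

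*Step 3: the operator $\Lambda$.* We have $\|\Lambda f\|^2=\int f^2\varpi\mu^Q$, with $\varpi=(\sqrt{\mu^P/\mu^Q}-1)^2$. Partition $\mathcal A$ into finitely many measurable cells $J$, each contained in an interval whose length $h_J$ satisfies

$$h_J^{2s+1}\sup_J\mu^Q\le C_0\delta^2.\tag{28}$$

Let $\Pi$ be the orthogonal projection in $L^2(\mathcal A,\mu^Q)$ onto the functions that are polynomials of degree less than $s$ on each cell. Put $\Sigma=\sum_J\sup_J\varpi$. A basis adapted to the cells shows that $\|\Lambda\Pi\|_{HS}^2\le\lceil s\rceil\Sigma$. For $\theta\in\Theta$, comparison with the Taylor polynomial on each cell and (28) give $\|\Lambda(f-\Pi f)\|^2\le C\delta^2\Sigma$. Lemma 2.1 with $Kv=K_0v+\Lambda\Pi f$ yields

$$\Delta(\mathcal W(S^P),\mathcal W(S^Q))\le C(\sqrt\varepsilon+\sqrt\Sigma).$$

*Step 4: choice of the cells.* Cut $I$, starting from $x_T$, into intervals of length $h$, the last one possibly shorter. They satisfy (28). By Theorem 3.1(ii) and (8), their contribution to $\Sigma$ is at most

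$$C\varepsilon^4/h+C\varepsilon^2\sum_{j\ge0}e^{-2jh/\varepsilon}\le C(\varepsilon^2+\varepsilon^3/h).$$

For integers $0\le j\le\ell^2$, let $\mathcal A_j=\{x\in\mathcal A\setminus I:\ j\le L(x)<j+1\}$. On this set, (8) and (9) give

$$\mu^Q\le C_0e^{-j},\qquad d(x)\le C\varepsilon\sqrt{j+1},\qquad\varpi\le C\varepsilon^2(j+1)^2.$$

Cut $\mathcal A_j$ by intervals of length $he^{j/(2s+1)}$, so that (28) holds. These cells contribute at most

$$C\sum_{j\le\ell^2}\varepsilon^2(j+1)^2\Big(1+\frac{\varepsilon\sqrt{j+1}}h\,e^{-j/(2s+1)}\Big)\le C(\varepsilon^2\ell^6+\varepsilon^3/h).$$

Hence $\Sigma\le C(\varepsilon+\rho^2)$. □

### 8.4. Proofs of Section 5

**Proof of Lemma 5.1.** Let $I_1$ be a fixed compact interval that contains the $1$-neighborhood of $I$ for every parameter. By Lemma 4.1 and (8), the one-path laws with parameters $\theta_0$ and $\theta$ satisfy

$$d_H\le\sqrt{\mathrm{KL}}\le\frac C\varepsilon|v|_\star\le\frac C\varepsilon\Big(\sup_{I_1}|f|+|\gamma|+e^{-c/\varepsilon^2}\Big).$$

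By (R4), these laws have a Hellinger net of radius $r=Ch^s/\varepsilon$ and log-cardinality $O(1/h)$, indexed by points of $\Theta$. We have $nr^2=C^2/h$, so (R3) applies if this constant $C$ is large. It gives an estimator with Hellinger error $O(r)$ outside an event of probability $O(e^{-1/h})=O(\varepsilon)$. Moreover $\delta\le\varepsilon^{7/4}$, so

$$h^s\le\delta^{6/7}\le\varepsilon^{3/2},\qquad r\le C\sqrt\varepsilon.\tag{29}$$

It remains to show that $d_H\le Cr$ implies $\theta\in\mathcal N(\theta_0)$. We use a standard inequality for the Hellinger process (see Jacod and Shiryaev, 2003, Chapter V). Let $\mathcal M=\varepsilon^{-1}\int_0^Tg^\star(t,X_t^\star)dW_t$, and let $A$ be its quadratic variation. By Hölder's inequality,

$$1-\tfrac12d_H^2=\mathbb E\big[(e^{3\mathcal M/4-9A/32})^{2/3}e^{-A/16}\big]\le\big(\mathbb Ee^{-3A/16}\big)^{1/3}.$$

Hence $\mathbb E\min(1,A)\le Cr^2$, and in particular $\mathbb P(A\le1)\ge1/2$.

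Since $g^\star$ is $C$-Lipschitz in $x$, $\sqrt A$ differs by at most $CW^*$ from the deterministic number $\varepsilon^{-1}(\int_0^Tg^\star(t,x_t)^2dt)^{1/2}$. This number is therefore bounded, and $A\le C(W^*)^2$. Splitting according to whether $W^*\le\ell$,

$$\varepsilon^{-2}\|g^\star\|_\star^2=\mathbb EA\le C\ell^2r^2+Ce^{-c\ell^2}\le C\ell^2r^2.$$

By Lemma 4.1 and (15), $|v|_P+|v|_Q\le C\ell h^s\le\ell^2h^s$. □

**Proof of Theorem 5.1.** By enlarging $C$, we may assume that $\varepsilon$ is small.

*Upper bound.* If $\rho>1$ there is nothing to prove. If $n<\varepsilon^{-3/2}$, (5) gives $\Delta\le C\varepsilon^{1/4}$. Assume therefore that $n\ge\varepsilon^{-3/2}$ and $\rho\le1$, that is, $\delta\le\varepsilon^{7/4}$ and $h\ge\varepsilon^3$. Put $R=\ell^2h^s$. Then $R\le\varepsilon$ by (29).

We first bound $\lambda(f)$ on $\mathcal N(\theta_0)$. There, $\|f\|_{L^2(I)}\le CR$ and $f''$ is $C$-Lipschitz. Let $w=R^{2/7}$. Each $x\in I$ lies in a subinterval of $I$ of length $w$, on which $f$ is within $Cw^3$ of its quadratic Taylor polynomial at $x$. By equivalence of norms on quadratic polynomials,

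$$w|f'(x)|+w^2|f''(x)|\le C(Rw^{-1/2}+w^3)\le Cw^3.$$

Thus $|f'(x)|\le C(w+d(x))^2$ on $\mathbb R$, and $\lambda(f)\le C(R^{4/7}+\varepsilon^2)$.

As $R/\delta=\ell^2h^{-1/2}$ and $s\ge3$, the bound of Proposition 4.1 is at most

$$C\ell^7\big(h^{4s/7-1/2}+\varepsilon^2h^{-1/2}+h^{s-1/2}/\varepsilon\big)\le C\ell^7\big(\delta^{1/3}+\varepsilon^{1/2}+\delta^{5/7}/\varepsilon\big)\le C\ell^7\varepsilon^{1/4}.$$

With Proposition 4.2, the restrictions of $\mathcal E_n^P$ and $\mathcal E_n^Q$ to $\mathcal N(\theta_0)$ are within distance $C(\rho+\varepsilon^{1/5})$, uniformly in $\theta_0$. The same holds for any sample size in $[n/3,n]$, since $\delta$, $\ell$ and $\rho$ then change by bounded factors.

Now let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and consider the three experiments

$$\mathcal E_{n_1}^P\otimes\mathcal E_{n_2}^P,\qquad\mathcal E_{n_1}^P\otimes\mathcal E_{n_2}^Q,\qquad\mathcal E_{n_1}^Q\otimes\mathcal E_{n_2}^Q.$$

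Two consecutive ones share a factor. To pass from either to the other, compute $\hat\theta$ from the shared factor, and apply to the other factor the local kernel attached to $\mathcal N(\hat\theta)$. By independence and Lemma 5.1, the total variation error is at most $C(\rho+\varepsilon^{1/5})+C\varepsilon$. This proves the upper bound.

*Lower bound.* If $h>\varepsilon$, then $\rho<\varepsilon$ and there is nothing to prove. Otherwise set

$$N=\Big\lfloor\frac{\varepsilon}{\max(h,\varepsilon^3)}\Big\rfloor,\qquad w=\frac\varepsilon N.$$

Then $1\le N\le\varepsilon^{-2}$, $h\le w\le\varepsilon$ and $\varepsilon\sqrt N\asymp\min(1,\rho)$.

Take $\theta_0=\theta_*$ and divide $[x_T-\varepsilon,x_T]$ into $N$ intervals of length $w$. Let $\psi_j$ be a fixed nonzero function of $C_c^\infty(0,1)$, rescaled to the $j$-th interval. By (8), $\|\psi_j\|_Q\asymp\sqrt w$. Define

$$f_j=\kappa\delta\,\frac{\psi_j}{\|\psi_j\|_Q},\qquad f_\sigma=\sum_{j=1}^N\sigma_jf_j,\qquad\sigma\in\{-1,1\}^N.$$

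Then $f_\sigma(0)=0$ and $\|f_\sigma'\|_{C^{s-1}}\le C\kappa\delta w^{-s-1/2}\le C\kappa$. For a small fixed $\kappa>0$, every $V_*+f_\sigma$ belongs to $\mathcal V$ and has derivative at most $-\omega/2$. We restrict both experiments to the parameters $(V_*+f_\sigma,\beta_-)$, which cannot increase $\Delta$.

Apply Proposition 4.1 with $R=C\delta\sqrt N$ and $\lambda=C\delta w^{-3/2}$. This is allowed because $R/\varepsilon\le C\delta/w\le C\delta^{5/7}$. The resulting error is at most

$$C(\ell^3\delta w^{-3/2}+\varepsilon^2)\sqrt N\le C(\ell^3\delta h^{-2}+\varepsilon)\le C(\ell^3\delta^{3/7}+\varepsilon)\le C\varepsilon^{1/3}.$$

Functions in the span of the $f_j$ are supported in an interval of length $\varepsilon$. On this span, (14) gives $|a_t^\star|\le C\sqrt\varepsilon\|f\|_Q$. The map $f\mapsto\beta_0a^\star\sqrt{p^\star}$ thus has Hilbert–Schmidt norm at most $C\sqrt\varepsilon$. By Lemma 2.1, we may replace the signal by $f_\sigma\sqrt{p^\star}$ at a cost $C\sqrt\varepsilon$.

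The $f_j$ have disjoint supports. By sufficiency, the two experiments now reduce to the observation of

$$Y_j=\sigma_j\kappa_j^\star+\mathsf Z_j,\qquad\kappa_j^\star=\|f_j\|_\star/\delta,\qquad j\le N,$$

with independent standard normal variables $\mathsf Z_j$. By construction $\kappa_j^Q=\kappa$, whereas Theorem 3.1(iii) gives $\kappa_j^P\ge\kappa(1+c\varepsilon)$.

Let $r_0=\mathbb P(\mathsf Z_1>\kappa)$ and $j_0=\lfloor(N-1)r_0\rfloor$. Put the uniform prior on $\sigma$. Let the loss be $1$ if more than $j_0$ signs are guessed wrongly, and $0$ otherwise. Under the posterior the signs are independent, and $\operatorname{sign}Y_j$ is the more probable value of $\sigma_j$. The rule $(\operatorname{sign}Y_j)_j$ thus minimizes the number of errors in the stochastic order, and it is a Bayes rule.

Write $\varphi(r)=\mathbb P(\mathrm{Bin}(N,r)>j_0)$. The Bayes risk equals $\varphi(r_0)$ for $Q$, and it is at most $\varphi(r_0-c\varepsilon)$ for $P$. For $r\in[r_0-c\varepsilon,r_0]$ we have $|j_0-(N-1)r|\le1+c\sqrt N$, because $N\varepsilon\le\sqrt N$. Stirling's formula then gives

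$$\varphi'(r)=N\,\mathbb P(\mathrm{Bin}(N-1,r)=j_0)\ge c\sqrt N.$$

The two Bayes risks therefore differ by at least $c\varepsilon\sqrt N$. Hence $\Delta(\mathcal E_n^P,\mathcal E_n^Q)\ge c\min(1,\rho)-C\varepsilon^{1/3}$. □

### 8.5. Proofs of Section 6

**Proof of Theorem 6.1.**

*Sufficiency.* In case (ii), this is (5). In case (i), compare a parameter $(V,\beta x+\Psi)$ with the reference parameter $(V,\beta x)$. They have the same path $x_t$, and $|\Psi(x)|\le C|x|^3$. Hence

$$|g^\star(t,x)|\le C\big(\mathbb E|\eta_t|+\varepsilon^3+|x-x_t|^3\big).$$

By (22) and Gronwall's lemma, $\|g^\star\|_\star\le C\varepsilon^3$. Deleting $\Psi$ thus changes the law of either sample by at most $C\varepsilon^2\sqrt n$ in total variation. Theorem 5.1 for linear interactions gives $\Delta\le C(\varepsilon^2\sqrt n+\rho+\varepsilon^{1/5})$, which tends to $0$ if $n\varepsilon^4\to0$.

*Necessity.* We work along a sequence on which $n\varepsilon^4$, in case (i), or $n\varepsilon^2$, in case (ii), stays bounded away from zero. Then $n\to\infty$. Fix $\beta$. Below, $\psi$ is smooth with compact support, and $\kappa>0$ is a constant small enough for the parameters to be admissible. We test $\alpha=0$ against $\alpha=\alpha_\varepsilon$ in the following families.

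- *Case (i):* $V(x)=v_0-\omega x$ and $\Phi(x)=\beta x-\alpha\psi(x)$, where $\psi$ is odd and equals $x^3$ on $[-1,1]$. Take $\alpha_\varepsilon=\kappa\delta/\varepsilon^3$.
- *Case (ii):* $V(x)=-\omega x+\alpha\psi(x)$ and $\Phi=\Phi_\beta$, where $\psi$ equals $x^2$ on $[-1,1]$. Take $\alpha_\varepsilon=\kappa\delta/\varepsilon^2$.

In both cases $\alpha_\varepsilon=O(\kappa)$, and $x_t$ does not depend on $\alpha$. Under either hypothesis, $(X^\star-x)/\varepsilon$ is dominated by $CW^*$. By Gronwall's lemma it converges pathwise to the solution of $dZ_t=-(\omega+\beta)Z_tdt+dW_t$, $Z_0=0$. Let $\sigma_t^2=\mathbb EZ_t^2$.

In case (i), $V$ is affine, so $\tilde m_t=m_t=x_t$. Hence $g^Q=\alpha_\varepsilon\psi(x-x_t)$ and $g^P=\alpha_\varepsilon\mathbb E\psi(x-\tilde X_t)$. Put

$$\phi^Q(t,z)=z^3,\qquad\phi^P(t,z)=z^3+3\sigma_t^2z.$$

In case (ii), $g^Q=\alpha_\varepsilon\psi$ and $|g^P|\le C(\alpha_\varepsilon x^2+\mathbb E|\eta_t|)$. By (22) and Gronwall's lemma, $|\eta_t|\le C\delta(W^*)^2$. By (25), the last term of (26) is then $O(\delta\varepsilon(1+z^2))$. Since $\Phi$ is odd,

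$$\frac d{dt}\mathbb E\eta_t=-\omega\,\mathbb E\eta_t+\alpha_\varepsilon\mathbb E\psi(\tilde X_t).$$

Put

$$\phi^Q(t,z)=z^2,\qquad\phi^P(t,z)=z^2+\beta\int_0^te^{-\omega(t-u)}\sigma_u^2du.$$

In both cases, these formulas show that $g^\star(t,X_t^\star)/\delta\to\kappa\phi^\star(t,Z_t)$, with domination by a multiple of $(W^*)^3$. Under $\alpha=0$, the log-likelihood ratio is

$$\frac1{\sqrt n}\sum_i\int_0^T\frac{g^\star(t,X_t^i)}\delta\,dW_t^i-\frac1{2n}\sum_i\int_0^T\frac{g^\star(t,X_t^i)^2}{\delta^2}\,dt.$$

By Lyapunov's theorem and the law of large numbers, it converges in distribution to the normal law with mean $-J^\star/2$ and variance $J^\star=\kappa^2\int_0^T\mathbb E\phi^\star(t,Z_t)^2dt$. The total variation distance between the two hypotheses therefore tends to $\mathbb P(|\mathsf Z_1|\le\sqrt{J^\star}/2)$.

In both cases $J^P>J^Q$, so the two limits differ. But the two total variation distances differ by at most $2\Delta(\mathcal E_n^P,\mathcal E_n^Q)$. Hence $\Delta(\mathcal E_n^P,\mathcal E_n^Q)$ does not tend to $0$. □
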